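\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Upper Bounds for\\ Proportional Representation in Vote Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of reading a stream of $n$ votes over $m$ candidates,
with $n$ known, and returning a committee of size $k$ which would win if at most
$\epsilon n$ votes were changed. Dey, Talmon, and van Handel gave space bounds
for this task under the Approval-based and Borda-based Chamberlin--Courant and
Monroe rules. We derive all four bounds from one short lemma, which cuts the
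electorate into random samples; for Monroe we also use the duality of the
assignment problem. Our bounds match theirs for Approval and improve on theirs
for Borda. They hold in bits for failure probability $m^{-k}$, and in words of
$\log n$ bits for failure probability $1/n$. With the latter probability, no
bound in bits can be independent of $n$.
\end{abstract}

\section{Introduction}

The rules of Chamberlin and Courant~\cite{cc} and of Monroe~\cite{monroe} judge
a committee by giving each voter a representative in it and asking how content
the voters are with their representatives. Monroe's rule requires, in addition,
that the members share the voters equally. Besides parliaments, these rules can
select products or recommendations, and then the electorate may be far too large
to keep in memory.

Dey, Talmon, and van Handel~\cite{dth} therefore studied the two rules over
\emph{vote streams}. They ask for an \emph{$\epsilon$-winning} committee, one
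which wins after a change of at most an $\epsilon$ fraction of the votes. Their
main result consists of four upper bounds on the space needed to find one
(Table~\ref{table:results}). Their analysis estimates the scores of committees
from a sample. It treats the variants one at a time, through seven intermediate
claims, and sketches the last variant.

We give a shorter proof, which counts changed votes directly. Suppose that a
committee wins a random sample with a probability that is not tiny. By
concentration of measure, an average sample is then only a few changes away from
electing it. Now cut the whole electorate into random samples and make these
changes in each of them. The committee wins in every part, so under
Chamberlin--Courant it wins in their union. This is the entire argument for that
rule, and it does not depend on the kind of ballot. For Monroe we apply the same
argument to a committee together with prices that certify its assignment.

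Table~\ref{table:results} compares the bounds. We state our theorems for an
arbitrary failure probability $\delta$, because~\cite{dth} announces failure
probability $O(1/n)$ while the estimates in its proofs are powers of~$m$. With
$\delta=m^{-k}$ we obtain the table in bits, and with $\delta=1/n$ we obtain it
in words of $\log n$ bits. Having both bits and failure probability $O(1/n)$ is
impossible (Proposition~\ref{prop:bits}).

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
Voting rule & Space in~\cite{dth} & Space in this paper\\ \hline
Approval-CC & $O(\epsilon^{-2}km\log m)$ & $O(\epsilon^{-2}km\log m)$\\
Borda-CC & $O(\epsilon^{-2}k^3m^3\log m)$ & $O(\epsilon^{-2}km\log^2 m)$\\
Approval-M & $O(\epsilon^{-2}k^3m\log m)$ & $O(\epsilon^{-2}k^3m\log m)$\\
Borda-M & $O(\epsilon^{-2}k^3m^5\log m)$ & $O(\epsilon^{-2}k^3m^3\log^2 m)$
\end{tabular}
\caption{Space for finding an $\epsilon$-winning committee of $k$ out of $m$
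candidates. The last column counts bits when the failure probability is
$m^{-k}$, and words of $\log n$ bits when it is $1/n$.}
\label{table:results}
\end{table}

\subsection{Related Work}

The closest work is~\cite{dth}, from which we take the problem, the sampling
model, and the algorithm for Chamberlin--Courant. It builds on two papers by
Bhattacharyya and Dey, on streaming~\cite{fishing} and on sampling~\cite{sample},
which concern single-winner rules.

The shortest earlier argument we know of in this area is Hoeffding's inequality
followed by a union bound over committees. Kehne~\cite[Lemma~3.6]{kehne} uses it
for Approval-CC, and McGregor and Vu~\cite{mv} use similar sampling for maximum
coverage. It yields a committee whose \emph{score} is within $\epsilon n$ of the
optimum. The proof in~\cite{dth} identifies nearly optimal committees with
$\epsilon$-winning ones, but the second notion is stronger. An
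$\epsilon$-winning committee has an Approval-CC score within $2\epsilon n$ of the
optimum, whereas the converse can lose a factor of $k$
(Proposition~\ref{prop:score}). Paying for this factor with a more accurate
sample would multiply the space by $k^2$.

Our ingredients are classical. That a random point is close in Hamming distance
to any set of non-negligible probability is the blowing-up principle of
Ahlswede, G\'acs, and K\"orner~\cite{agk}. We use its proof by bounded
differences~\cite{mcdiarmid}. Mossel, Procaccia, and R\'acz~\cite{mpr} applied
this principle to manipulation by coalitions. That a winner of several
electorates wins their union is part of the consistency axiom~\cite{young},
studied for committees by Elkind et al.~\cite{efss}. Our combination of the two
is a finite counterpart of Csisz\'ar's bound on the probability that an
empirical distribution falls in a convex set~\cite{csiszar}. Finally, computing
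dual prices on a sample is a familiar device in allocation problems; see Devanur
and Hayes~\cite{dh} and Hsu et al.~\cite{hsu}.

\section{Preliminaries}

We recall the voting rules, fix the sample which our algorithms use, and state
one concentration inequality. Throughout, $0<\epsilon\le1$ and $0<\delta<1$.

\subsection{Proportional Representation}

An election $E$ has a set $C$ of $m\ge2$ candidates and has $n$ voters. A vote is
a set of approved candidates (Approval) or a ranking of $C$ (Borda). A
\emph{committee} is a set of $k$ candidates.

\mypara{Dissatisfaction}
For Approval, let $r(v,c)$ be $0$ if voter $v$ approves candidate $c$ and $1$
otherwise. For Borda, let $r(v,c)$ be the number of candidates whom $v$ ranks
above $c$. Thus $r(v,c)\in\{0,\dots,R\}$, where $R=1$ for Approval and $R=m-1$
for Borda; the satisfaction function of~\cite{dth} is $R-r$. To \emph{promote}
$c$ in a vote means to add $c$ to the approved set, or to move $c$ to the top of
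the ranking. This makes $r(v,c)=0$ and does not decrease $r(v,c')$ for any
$c'\ne c$.

\mypara{Chamberlin--Courant and Monroe}
An \emph{assignment} for a committee $S$ is a map $\Phi$ from the voters to $S$.
Its \emph{cost} is $\sum_v r(v,\Phi(v))$, and the \emph{load} of $c\in S$ is
$|\Phi^{-1}(c)|$. In an \emph{M-assignment} each load is $\lfloor n/k\rfloor$ or
$\lceil n/k\rceil$. Under Chamberlin--Courant (CC), the cost of $S$ is the least
cost of an assignment for $S$, namely $\sum_v\min_{c\in S}r(v,c)$. Under Monroe
(M), it is the least cost of an M-assignment for $S$. All committees of minimum
cost \emph{win}.

\subsection{Vote Streams}\label{section:streams}

The votes are read once, in an arbitrary order. As in~\cite{dth}, the algorithm
knows $n$, may toss a coin of any chosen bias at no cost in space, and has no
limit on its running time.

\begin{definition}[\cite{dth}]
A committee is \emph{$\epsilon$-winning} in $E$ if it wins some election with the
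same voters which differs from $E$ in at most $\epsilon n$ votes.
\end{definition}

Each algorithm picks an \emph{accuracy} $\eta\le1/3$ and sets
\[
t_0=\left\lceil \eta^{-2}\ln(5m^{2k}/\delta)\right\rceil .
\]
If $n\le4t_0$, then it stores all votes and returns a winner, so we assume that
$n>4t_0$. To get a sample size which nearly divides $n$, put
$\ell=\lfloor n/t_0\rfloor$ and $t=\lfloor n/\ell\rfloor$. Then
\begin{equation}\label{eq:parameters}
t_0\le t\le 2t_0,\qquad 0\le n-\ell t<\ell\le\eta^2n,\qquad
m^{2k}e^{-\eta^2t}\le\delta/5 .
\end{equation}

The \emph{sample} $Q$ is a uniformly random set of $t$ voters. To draw it, keep
each vote independently with probability $2t/n$, give up if more than $3t$ or
fewer than $t$ votes are kept, and otherwise choose $t$ of them at random. By the
Chernoff bound we give up with probability at most $2e^{-t/6}\le2\delta/5$. It
therefore suffices to err with probability at most $3\delta/5$ on a uniformly
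random $Q$.

\subsection{A Useful Result from Probability Theory}

We need the standard bounded differences inequality, for sampling without
replacement.

\begin{fact}\label{fact:bd}
Let $h$ be a function on sets of $t$ voters which changes by at most $L$ when one
voter is exchanged for another. For $x\ge0$, each of the events
$h(Q)\le\E[h(Q)]-x$ and $h(Q)\ge\E[h(Q)]+x$ has probability at most
$\exp(-2x^2/(tL^2))$.
\end{fact}

Indeed, the Azuma--Hoeffding inequality gives these tail bounds for any
martingale with $t$ increments, each confined, given the past, to an interval of
length $L$~\cite{mcdiarmid}. Draw the voters of $Q$ one by one, and consider the
conditional expectations of $h(Q)$. If $u,u'$ are two possible values of the next
draw, then transposing $u$ and $u'$ pairs up the ways of completing the sample,
and paired samples differ by at most one exchange. So the increments are
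confined as required.

\section{Results}

Section~\ref{section:upper} proves the bounds of Table~\ref{table:results}.
Section~\ref{section:lower}, on which these proofs do not depend, justifies two
remarks made in the introduction.

\subsection{Upper Bounds}\label{section:upper}

The following lemma says that whatever we compute from the sample can, after a
few changes, be computed from every part of the electorate.

\begin{lemma}\label{lemma:cut}
Give each multiset of $t$ votes one of at most $m^{2k}$ labels. With probability
at least $1-\delta/5$, one can change at most $\eta n$ votes of $E$ so that the
resulting election contains $\ell$ disjoint groups of $t$ voters, each with the
label that $Q$ has in $E$.
\end{lemma}

\begin{proof}
Call a label \emph{likely} if $Q$ receives it with probability greater than
$e^{-2\eta^2t}$. By~\eqref{eq:parameters}, the other labels have total
probability at most $\delta/5$. Fix a likely label. For a set $X$ of $t$ voters,
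let $d(X)$ be the least number of their votes that must be changed to give $X$
this label. Exchanging a voter changes $d$ by at most $1$, so
Fact~\ref{fact:bd} gives
\[
e^{-2\eta^2t}<\Pr[d(Q)=0]\le\exp\left(-2\,\E[d(Q)]^2/t\right),
\]
that is, $\E[d(Q)]<\eta t$. Now order the voters at random and cut the first
$\ell t$ of them into consecutive groups $X_1,\dots,X_\ell$ of size $t$. Each
group is distributed as $Q$. Hence for some order we have
$\sum_i d(X_i)\le\ell\eta t\le\eta n$.
\end{proof}

We begin with Chamberlin--Courant, where the label is simply the winner.

\begin{theorem}\label{theorem:cc}
For Approval-CC and for Borda-CC there is a streaming algorithm which stores
$O(\epsilon^{-2}(k\log m+\log(1/\delta)))$ votes and returns an
$\epsilon$-winning committee with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Take $\eta=\epsilon/3$. Label each multiset of $t$ votes by its
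lexicographically first winning committee, and return the label $W$ of $Q$. By
Lemma~\ref{lemma:cut}, with probability at least $1-\delta/5$ we can change at
most $\eta n$ votes so that $W$ wins in each of $\ell$ disjoint groups. In each of
the remaining $n-\ell t\le\eta n$ votes, promote a member of $W$, so that these
votes contribute nothing to the cost of $W$. Since the cost of a committee is a
sum over the voters, $W$ now wins the whole election. We changed at most
$2\eta n\le\epsilon n$ votes.
\end{proof}

We turn to Monroe, whose cost is not a sum over the voters. Duality restores
additivity once prices for the candidates are fixed, so we make the prices part
of the label. In effect, the algorithm returns the best committee for the sample
when about an $\epsilon/2$ fraction of the voters may be left unassigned. The
unassigned voters of the whole election will later be turned into supporters of
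this committee.

\begin{theorem}\label{theorem:monroe}
For Approval-M ($R=1$) and for Borda-M ($R=m-1$) there is a streaming algorithm
which stores $O(\epsilon^{-2}k^2R^2(k\log m+\log(1/\delta)))$ votes and returns
an $\epsilon$-winning committee with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
A \emph{price vector for} a committee $S$ is a vector $p\in\{0,\dots,R\}^C$ which
vanishes outside $S$. There are at most $\binom mk(R+1)^k\le m^{2k}$ such pairs
$(S,p)$. Write $|p|=\sum_cp_c$, define the \emph{surplus} of a voter as
\[
s(v,p)=\max\Big\{0,\ \max_{c\in C}\big(p_c-r(v,c)\big)\Big\}\in[0,R],
\]
and let $s(X,p)$ be the total surplus of a set $X$ of voters. We use assignment
duality in the following form.

\begin{claim}\label{claim:duality}
Let $b\ge0$ be an integer, let $|X|>kb$, and let $p$ maximize $b|p|-s(X,p)$ among
the price vectors for a committee $W$. Then we can assign disjoint sets of $b$
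voters of $X$ to the members of $W$ so that $r(v,c)=p_c-s(v,p)$ if $v$ is assigned
to $c$, and $s(v,p)=0$ if $v$ is unassigned.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:duality}]
Minimize $\sum r(v,c)x_{vc}$ over $x\ge0$, subject to $\sum_vx_{vc}\ge b$ for
$c\in W$ and $\sum_cx_{vc}\le1$ for $v\in X$. The dual program maximizes
$b|q|-\sum_vy_v$ over $q,y\ge0$, subject to $q_c-y_v\le r(v,c)$. The constraint
matrix is totally unimodular, so both programs have integral optimal
solutions~\cite[Chapter~19]{schrijver}. As $r\ge0$, we may take the primal one to
assign exactly $b$ voters to each member. Some voter $v$ is then unassigned,
which forces $y_v=0$, and so $q_c\le R$ for all $c\in W$. Thus the dual optimum
is attained at a price vector. For given $q$ the best choice of $y_v$ is
$s(v,q)$, so $p$ is dual optimal too. The claim is now complementary slackness.
\end{proof}

\mypara{The algorithm}
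Take $\eta=\epsilon/(20kR)$ and $a=\lfloor(1-\epsilon/2)t/k\rfloor$. Order the
price vectors of all committees by increasing value of
\[
f(q)=a|q|-s(Q,q),
\]
breaking ties lexicographically. For each committee $S$, let $p^S$ be the last
price vector for $S$ in this order. Return the committee $W$ for which $p=p^W$
comes earliest, again breaking ties lexicographically. For every $S$,
\begin{equation}\label{eq:choice}
f(p^S)\ge f(p),\quad\text{and either $p^S=p$ or $p^S$ has a positive entry
outside $W$.}
\end{equation}
Indeed, $p^S$ does not precede $p$, and if it vanishes outside $W$, then it does
not follow $p$ either.

Label each multiset of $t$ votes by the pair $(W,p)$ which this procedure
computes from it. With probability at least $1-3\delta/5$, the conclusion of
Lemma~\ref{lemma:cut} holds and, by Fact~\ref{fact:bd} and a union bound,
\begin{equation}\label{eq:surplus}
\big|s(Q,q)-\tfrac tn\,s(E,q)\big|\le\eta Rt
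\quad\text{for every price vector $q$.}
\end{equation}
We show that $W$ is then $\epsilon$-winning.

\mypara{Changing the votes}
Make the changes given by Lemma~\ref{lemma:cut}, let $X$ be the union of the
$\ell$ groups, and put $b=\ell a\le(1-\epsilon/2)n/k$. Summing over the groups
shows that $p$ maximizes $b|p|-s(X,p)$ among the price vectors for $W$. Let
$\Phi$ be the partial assignment from Claim~\ref{claim:duality}. Give each voter
outside $X$ the vote of some unassigned voter of $X$, and call the resulting
election $E'$. It differs from $E$ in at most $2\eta n$ votes, and the set $U$ of
its $n-kb$ unassigned voters has surplus zero at the prices $p$.

Extend $\Phi$ to an M-assignment for $W$ in which the larger loads go to the
members with the lowest prices in $p$. For each $v\in U$, promote $\Phi(v)$, and
call the resulting election $E''$. By~\eqref{eq:parameters}, the number of votes
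in which $E''$ differs from $E$ is at most
\[
\eta n+|U|\le\eta n+(n-\ell t)+\epsilon n/2+k\ell
\le\eta n+\epsilon n/2+(k+1)\eta^2n\le\epsilon n .
\]

\mypara{The committee $W$ wins $E''$}
Put $g(q)=b|q|-s(E',q)$. The voters of $U$ cost nothing under $\Phi$ in $E''$, so
by Claim~\ref{claim:duality} the cost of $\Phi$ is $g(p)$. Let $\Psi$ be an
M-assignment for any committee $S$, and let $q=p^S$. We must show that $\Psi$
costs at least $g(p)$ in $E''$.

Compute surpluses in $E'$. A voter $v\notin U$ costs at least
$q_{\Psi(v)}-s(v,q)$ under $\Psi$. A voter $v\in U$ costs at least
$q_{\Psi(v)}-s(v,q)-q_{\Phi(v)}$: if $\Psi(v)=\Phi(v)$, then this quantity is at
most $0$, and otherwise the promotion did not lower her cost. Let $\phi_c$ and
$\psi_c$ be the loads of $\Phi$ and $\Psi$. As $\Phi$ assigns $\phi_c-b$ voters of
$U$ to each $c\in W$, summing over the voters gives
\begin{equation}\label{eq:cost}
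\operatorname{cost}(\Psi)\ \ge\ g(q)+\sum_{c\in S\cap W}(\psi_c-\phi_c)\,q_c
+\sum_{c\in S\setminus W}(\psi_c-b)\,q_c .
\end{equation}

Suppose first that $q=p$. Then $p$ vanishes outside $S\cap W$, so the second sum
is zero and the first equals $\sum_{c\in S}\psi_cp_c-\sum_{c\in W}\phi_cp_c$. This
is nonnegative, because $S$ and $W$ have the same multiset of prices and the same
multiset of loads, and $\Phi$ pairs the larger loads with the lowest prices. So
$\Psi$ costs at least $g(p)$.

Otherwise, by~\eqref{eq:choice}, $q_c\ge1$ for some $c\in S\setminus W$. The
second sum is then at least
$\lfloor n/k\rfloor-b\ge\epsilon n/(2k)-1=10\eta Rn-1$, while the first is at
least $-kR$. By~\eqref{eq:surplus} and~\eqref{eq:parameters},
\[
|\ell f(q)-g(q)|\le\big|\ell s(Q,q)-s(E,q)\big|+\big|s(E,q)-s(E',q)\big|
\le2\eta Rn+2\eta Rn ,
\]
and the same holds for $p$. Since $f(q)\ge f(p)$, we get $g(q)\ge g(p)-8\eta Rn$.
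Hence~\eqref{eq:cost} is at least $g(p)+2\eta Rn-kR-1$. This is at least $g(p)$,
because $n\ge\eta^{-2}$ gives $\eta n\ge20k$.
\end{proof}

Both algorithms can find their output by enumeration, recomputing costs or
values of $f$ from the sample as needed, in $O(k\log m+\log t)$ further bits. An
approval vote takes $m$ bits and a ranking takes $O(m\log m)$ bits. Taking
$\delta=m^{-k}$ in Theorems~\ref{theorem:cc} and~\ref{theorem:monroe} thus gives
Table~\ref{table:results} in bits. Taking $\delta=1/n$ multiplies these bounds by
$O(\log n)$, which gives the table in words.

\subsection{Lower Bounds}\label{section:lower}

We do not revisit the space lower bounds of~\cite{dth}. Instead, we first bound
from below the number of changes which a nearly optimal committee may need. This
is why Theorem~\ref{theorem:cc} does not follow from knowing that the returned
score is within $O(\epsilon n)$ of the optimum.

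\begin{proposition}\label{prop:score}
For all positive integers $k$ and $z$ there is an Approval-CC election with a
committee of size $k$ whose cost exceeds the minimum by at most $z$, but which
cannot be made to win by changing fewer than $kz$ votes.
\end{proposition}

\begin{proof}
Let $x=(k+1)z$. For each member of a committee $W$, create $x$ voters who approve
only that member. Add a set $Z$ of $2x$ voters and, for each subset of $Z$ of size
$x+z$, a new candidate approved by exactly that subset. Then $W$ satisfies $kx$
voters. A committee with one new candidate satisfies $kx+z$ voters, and one with
several satisfies at most $kx$.

After fewer than $kz$ changes, at least $x+z$ votes of $Z$ are intact. So some new
candidate is approved by $x+z$ voters whom $W$ does not satisfy. Also, $W$
satisfies fewer than $k(x+z)$ voters, so some member can be removed at a loss of
fewer than $x+z$ voters. Exchanging these two candidates improves $W$.
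\end{proof}

Next we show that failure probability $O(1/n)$ forces the number of bits to grow
with $n$. We use a theorem of Wang~\cite[Theorem~1.4]{wang}: a deterministic
read-once branching program which counts the ones among $L$ bits up to an
additive error of $L/3$ has width $\Omega(L)$.

\begin{proposition}\label{prop:bits}
Let $m=2$, $k=1$, and $\epsilon=1/10$. Under each of the four rules, a streaming
algorithm which returns an $\epsilon$-winning committee with probability
$1-O(1/n)$ needs $\Omega(\log\log n)$ bits for infinitely many $n$.
\end{proposition}

\begin{proof}
Let $n=2L\cdot4^L$. Consider the $4^L$ streams made of $2L$ runs of equal length,
where in each run all voters support the same single candidate. For large $L$, a
union bound gives an outcome of the coins at all time steps which is correct on
all these streams; fix it. The algorithm must now return any candidate who has
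more than $1.2L$ runs.

Suppose that two sequences of $L$ runs lead to the same memory state and contain
$x$ and $x'$ runs for the first candidate. Continue both by the same $L$ runs, of
which $L-\lfloor(x+x')/2\rfloor$ are for this candidate. The outputs agree, so
$|x-x'|\le0.4L+1\le2L/3$. The state after $L$ runs thus determines their count
up to $L/3$. By Wang's theorem the algorithm has $\Omega(L)=\Omega(\log n)$
states.
\end{proof}

\section{Discussion and Outlook}

We have derived the four upper bounds of~\cite{dth} by cutting the electorate
into samples and repairing each sample separately. We close with two extensions
and a question.

\mypara{More general models}
If $n$ is not known in advance, then one can maintain a uniform reservoir of
$4t_0$ votes and draw $Q$ from it when the stream ends. Both theorems remain
valid, at the price of $O(\log n)$ further bits for a counter.

\mypara{Other multiwinner voting rules}
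The proof of Theorem~\ref{theorem:cc} uses only that the score of a committee is
a sum over the votes, and that each committee is optimal for some single vote.
It therefore applies unchanged to every rule with these two properties, such as
$k$-Borda and Proportional Approval Voting, whatever the range of the scores.

\mypara{Smaller samples for Monroe}
We do not know whether the factor $k^2R^2$ which separates
Theorem~\ref{theorem:monroe} from Theorem~\ref{theorem:cc} is necessary.

\end{document}
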